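# Mathematical Programs with Vanishing Constraints: Local Separation, the Guignard Condition and an Amended Butterfly Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dussault, Haddou and Migot stated that their butterfly relaxation has M-stationary limits under the constant rank condition MPVC-CRSC. We show that the relaxation needs two amendments, and we prove convergence of the amended method under weaker hypotheses. We assume a rule coupling the two relaxation parameters and a *local separation property* of each smooth branch of the problem. This property follows from convexity, and also from a Lipschitz error bound, hence from MPVC-CRSC. Under these assumptions, the negative objective gradient at a limit is a limiting normal to a branch. If the constraints are also subanalytic, it lies in the polar of the tangent cone of that branch, so the Guignard-type condition MPVC-wGCQ yields M-stationarity. In this setting MPVC-wGCQ is also necessary when no index is biactive. Polynomial examples satisfy our hypotheses while violating both cone continuity and a Hölder error bound of any prescribed order.

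**Keywords:** MPVC - butterfly relaxation - M-stationarity - Guignard constraint qualification - error bound - subanalytic set

**AMS Subject Classification:** 90C30, 90C33, 49J52, 65K05

## 1 Introduction

This paper deals with the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g(x)\le0,\ h(x)=0,\ H(x)\ge0,\ G_i(x)H_i(x)\le0\ \ (i=1,\dots,q),\tag{MPVC}$$

where all functions are continuously differentiable. The model goes back to Achtziger and Kanzow [1]. Its feasible set $\mathcal Z$ typically violates the standard constraint qualifications, which is why it is often replaced by a sequence of larger sets.

Hoheisel, Kanzow and Schwartz [11] gave a relaxation with M-stationary limits under MPVC-CPLD; see [12] for a comparison of several schemes. Dussault, Haddou and Migot [8] proposed the butterfly relaxation, and their Theorem 6.1 asserts M-stationarity under the weaker MPVC-CRSC. They also introduced the Guignard-type condition MPVC-wGCQ, but not as a hypothesis for convergence. All our references to [8] concern the preprint of February 2018.

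In the wider literature, convergence theory goes beyond constant rank in two main ways. One is cone continuity, or AM-regularity [4, 16, 17], which appears in [8] as MPVC-CCP. The other is the Lipschitz error bound, which gives bounded multipliers in augmented Lagrangian methods [2, 13].

Our aim is a convergence theorem that applies when both fail. We introduce a local separation property, MPVC-LSP. It asks that, at an infeasible point, the gradients of the most violated constraints point away from the nearby feasible points of the branch. Under a rule on the parameters, Theorem 6.1 below gives the following.

- For $C^1$ data satisfying MPVC-LSP, the vector $-\nabla f(x^*)$ at a limit $x^*$ is a limiting normal to a branch.
- If the constraints are also subanalytic, it lies in the polar of the tangent cone of that branch. MPVC-wGCQ then implies M-stationarity. One explicit choice of parameters serves for all subanalytic problems.

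The same theorem gives M-stationarity under MPVC-CRSC and, with the parameter rule, under MPVC-CCP. Example 3 shows that it covers strictly more, and that the multipliers may be unbounded. The main step is that, for subanalytic constraints, separation at the scale of the distance to the branch forces Clarke regularity of the branch. To our knowledge this step and the resulting convergence theorem are new.

Three restrictions should be kept in mind. The results concern an amended relaxation, because Theorem 6.1 of [8] fails as printed (Examples 1 and 2). Separation cannot simply be dropped (Example 4). The sub-problems may be solved inexactly in the gradient equation, but feasibility and complementarity are exact.

Section 2 collects tools from non-linear programming. Section 3 defines the conditions on (MPVC), and Section 4 develops their consequences. Section 5 presents the relaxation. Sections 6 and 7 treat convergence and existence of multipliers, and Section 8 contains examples.

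## 2 Non-linear Programming

Norms are Euclidean unless indicated otherwise. Consider a $C^1$ system $c(x)\le0$ with finitely many components, and a point $x^*$ with $c(x^*)=0$. Inactive constraints are omitted, and an equality counts as two inequalities. Put

$$S:=\{x\mid c(x)\le0\},\qquad r(x):=\max\{0,\max_jc_j(x)\},\qquad\rho(x):=\operatorname{dist}(x,S),$$

$$K(x):=\Big\{\sum_j\mu_j\nabla c_j(x)\ \Big|\ \mu\ge0\Big\}.$$

We write $\mathcal T_S$ for the tangent cone. The regular normal cone $\hat N_S(z)=\mathcal T_S(z)^\circ$ consists of the vectors $v$ with $v^T(y-z)\le o(\|y-z\|)$ for $y\in S$. If $z$ is a nearest point of $S$ to $p$, then $p-z\in\hat N_S(z)$. The limiting normal cone $N_S(x^*)$ is the outer limit of $\hat N_S(z)$ as $z\to x^*$ in $S$. It is closed and contains $\mathcal T_S(x^*)^\circ$; see [18, Chapter 6].

**Definition 2.1.** At $x^*$, the system satisfies

(a) the Guignard condition (GCQ) if $\mathcal T_S(x^*)^\circ=K(x^*)$;

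(b) CRSC [3] if the family $\{\nabla c_j(x)\mid-\nabla c_j(x^*)\in K(x^*)\}$ has constant rank near $x^*$;

(c) an error bound of order $\gamma\in(0,1]$ if $\rho\le\kappa r^\gamma$ near $x^*$ for some $\kappa>0$.

For $C^1$ systems, CRSC implies an error bound of order one [10].

We call a set or a map *definable* if it is globally subanalytic. A map is *subanalytic near $x^*$* if its restriction to some closed ball centered at $x^*$ is definable. Polynomial, semialgebraic and real analytic maps qualify. We use three standard facts [7].

- **(D1)** First-order formulas in definable objects define definable sets. A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable family of non-empty sets has a definable selection.
- **(D2)** A bounded definable function on $(0,\bar t)$ has, near $0$, a convergent Puiseux expansion with non-negative exponents, which may be differentiated term by term.
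- **(D3)** [7, 4.13] Let $s:I\times(0,\bar\tau)\to(0,\infty)$ be definable. There is a *finite* set $Q\subset\mathbb Q$ such that, for every $\eta\in I$, the quotient $s(\eta,\tau)/\tau^\nu$ has a finite positive limit as $\tau\downarrow0$ for some $\nu\in Q$.

## 3 MPVC: Stationarity and Constraint Qualifications

### 3.1 Branches and M-stationarity

Fix $x^*\in\mathcal Z$. Let $\mathcal I_g$ index the active components of $g$. The sets $\mathcal I^{-+},\mathcal I^{0+},\mathcal I^{-0},\mathcal I^{00},\mathcal I^{+0}$ sort the indices $i$ by the signs of $G_i(x^*)$ (first symbol) and $H_i(x^*)$ (second symbol). Indices in $\mathcal I^{00}$ are *biactive*.

Each partition $\mathcal I^{00}=A\cup B$ defines a *branch* $c_{A,B}\le0$, whose components are

$$g_i\ (i\in\mathcal I_g),\qquad\pm h_i,\qquad G_i\ (i\in\mathcal I^{0+}\cup A),\qquad\pm H_i\ (i\in\mathcal I^{+0}\cup B),\qquad-H_i\ (i\in\mathcal I^{-0}).$$

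These are the active constraints of the program $MNLP_{A,B}(x^*)$ of [8]. The objects of Section 2 receive the subscript $A,B$. By [8, Proposition 3.1], the usual multiplier definition of M-stationarity is equivalent to

$$-\nabla f(x^*)\in\mathscr P_M:=\bigcup_{A,B}K_{A,B}(x^*).$$

As in [8], MPVC-wGCQ and MPVC-CRSC mean that every branch satisfies GCQ and CRSC, respectively. MPVC-CCP means that $\limsup_{x\to x^*}K_{A,B}(x)\subset\mathscr P_M$ for every branch.

### 3.2 The Local Separation Property

For a system $c\le0$ and a point $y\notin S$, let

$$W(y):=\operatorname{conv}\{\nabla c_j(y)\mid c_j(y)\ge r(y)/2\}.$$

**Definition 3.1.** The system has the *local separation property* (LSP) at $x^*$ if every $\varepsilon>0$ admits a neighborhood $V$ of $x^*$ such that, for all $y\in V\setminus S$ and $w\in W(y)$, we have $w\ne0$ and

$$w^T(z-y)\le\varepsilon\|w\|\,\|z-y\|\qquad\text{for all }z\in S\text{ with }\|z-y\|\le\rho(y)/\varepsilon.\tag{1}$$

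*MPVC-LSP* holds at $x^*$ if every branch has this property.

Condition (1) involves only feasible points whose distance from $y$ is comparable to $\rho(y)$, which may be far smaller than $\|y-x^*\|$. It says nothing about the size of $\rho(y)$ relative to $r(y)$.

**Proposition 3.1.** *Suppose that for every $\varepsilon>0$, and every $y\notin S$ close enough to $x^*$,*

$$c_j(z)\ge c_j(y)+\nabla c_j(y)^T(z-y)-r(y)/4\tag{2}$$

*whenever $c_j(y)\ge r(y)/2$, $z\in S$ and $\|z-y\|\le\rho(y)/\varepsilon$. Then LSP holds, and near $x^*$*

$$\|w\|\ge\frac{r(y)}{4\rho(y)}\qquad\text{for all }w\in W(y).\tag{3}$$

*The hypothesis holds in each of the following cases:*

*(a) all $c_j$ are convex;*

*(b) an error bound of order one holds;*

*(c) the gradients are locally Lipschitz and an error bound of order $\gamma>1/2$ holds.*

*Proof.* Since $c_j(z)\le0$, inequality (2) gives $\nabla c_j(y)^T(z-y)\le-r(y)/4$. Hence $w^T(z-y)\le-r(y)/4$ for all $w\in W(y)$, which implies (1). Taking $\varepsilon=1$ and a nearest point $z$ gives (3), and so $w\ne0$.

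Case (a) is the gradient inequality. For fixed $\varepsilon$, the Taylor remainder in (2) is $o(\rho(y))$ in case (b) and $O(\rho(y)^2)$ in case (c). In both cases it is $o(r(y))$. ∎

In particular, MPVC-CRSC implies MPVC-LSP.

## 4 Applications of Local Separation and of Subanalyticity

Throughout this section, $c\le0$ is a single system as in Section 2.

### 4.1 Limits of Gradients are Limiting Normals

**Theorem 4.1.** *Assume LSP at $x^*$. Let $y^k\to x^*$ with $y^k\notin S$, and let $w^k\in W(y^k)$ satisfy $w^k/\|w^k\|\to v$. Then $v\in N_S(x^*)$.*

*Proof.* Fix $\varepsilon\in(0,1/3]$ and take $k$ large. Write $y=y^k$, $u=w^k/\|w^k\|$, $\rho=\rho(y)$ and $s=\rho/(3\varepsilon)\ge\rho$. Let $z$ be a nearest point of $S$ to $p:=y+su$. Then $\|z-p\|\le s+\rho$, so $\|z-y\|\le3s=\rho/\varepsilon$ and (1) applies. Therefore

$$\|z-y\|^2=\|z-p\|^2-s^2+2s\,u^T(z-y)\le2s\rho+\rho^2+6\varepsilon s^2\le15\varepsilon s^2.$$

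The vector $(p-z)/s=u-(z-y)/s$ lies in $\hat N_S(z)$ and is within $\sqrt{15\varepsilon}$ of $u$. As $k\to\infty$ we have $s\to0$ and $z\to x^*$, so $\operatorname{dist}(v,N_S(x^*))\le\sqrt{15\varepsilon}$. Let $\varepsilon\to0$. ∎

### 4.2 From Limiting Normals to the Tangent Cone

**Lemma 4.1.** *Assume LSP at $x^*$, and let $\eta>0$. For all $z,z'\in S$ close enough to $x^*$, every point $y_0$ of the segment $[z,z']$ satisfies $\rho(y_0)\le\eta\|z-z'\|$.*

*Proof.* Put $D:=\|z-z'\|$ and $\rho_0:=\rho(y_0)\le D$, and suppose that $\rho_0>\eta D$. The closed ball of center $y_0$ and radius $\rho_0/2$ misses $S$. Let $y$ minimize $r$ over this ball.

The optimality condition for a maximum of $C^1$ functions provides $w\in W(y)$ with $w^T(y'-y)\ge0$ for all $y'$ in the ball. If $z,z'$ are close to $x^*$, then $y$ lies in the neighborhood of Definition 3.1 for $\varepsilon:=\eta/4$. In particular $w\ne0$. The choice $y'=y_0-\frac{\rho_0}{2}w/\|w\|$ gives

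$$w^T(y_0-y)\ge\tfrac12\rho_0\|w\|>\tfrac12\eta D\|w\|.$$

On the other hand, $z$ and $z'$ are within $2D$ of $y$, and $\rho(y)\ge\rho_0/2>2\varepsilon D$. By (1), both $w^T(z-y)$ and $w^T(z'-y)$ are at most $2\varepsilon D\|w\|=\frac12\eta D\|w\|$. The same bound then holds for $w^T(y_0-y)$, a contradiction. ∎

Lemma 4.1 resembles the approximate convexity associated with subsmooth sets [5]. It is weaker, because the error is not required to shrink near the ends of the segment. Errors could thus accumulate over many scales. The next proof shows that in a subanalytic set they do not.

**Theorem 4.2.** *If LSP holds at $x^*$ and $c$ is subanalytic near $x^*$, then $N_S(x^*)=\mathcal T_S(x^*)^\circ$.*

*Proof.* Otherwise there are unit vectors $v\in N_S(x^*)$ and $d\in\mathcal T_S(x^*)$, and a number $\beta$, with $v^Td>\beta>0$.

Given $\tau>0$, choose $z'\in S$ with $0<\|z'-x^*\|<\tau$ and $v^T(z'-x^*)>\beta\|z'-x^*\|$. Next choose $z\in S$ and a unit vector $u\in\hat N_S(z)$, with $(z,u)$ so close to $(x^*,v)$ that

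$$\|z-x^*\|<\tau,\qquad z\ne z',\qquad u^T(z'-z)\ge\beta\|z'-z\|.$$

By (D1), we may take $z,z',u$ to be definable functions of small $\tau$. For $\eta\in(0,\beta]$ put

$$s(\eta,\tau):=\inf\big\{\|y-z(\tau)\|\ \big|\ y\in S\setminus\{z(\tau)\},\ u(\tau)^T(y-z(\tau))\ge\eta\|y-z(\tau)\|\big\}.$$

The point $z'(\tau)$ shows that $s\le2\tau$. Only points within $3\tau$ of $x^*$ matter, so $s$ is definable for small $\tau$. Since $u(\tau)$ is a regular normal, $s$ is positive, and hence the infimum is attained.

We claim that

$$s(\eta,\tau)/s(\eta',\tau)\to0\quad\text{as }\tau\downarrow0,\qquad\text{whenever }0<\eta<\eta'\le\beta.\tag{4}$$

Fix $\lambda\in(0,1)$, and let $y$ attain $s':=s(\eta',\tau)$. Both $y$ and $z$ tend to $x^*$ as $\tau\downarrow0$. By Lemma 4.1, some $\tilde y\in S$ lies within $o(s')$ of $z+\lambda(y-z)$. Then

$$\|\tilde y-z\|=(\lambda+o(1))s',\qquad u^T(\tilde y-z)\ge(\lambda\eta'-o(1))s'.$$

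For small $\tau$, the point $\tilde y$ is therefore admissible in the definition of $s(\eta,\tau)$. The upper limit of the quotient in (4) is thus at most $\lambda$. As $\lambda$ is arbitrary, (4) follows.

By (D3), there are two values $\eta<\eta'$ with the same exponent $\nu$. For these, the quotient in (4) has a positive limit. This is a contradiction. ∎

### 4.3 A Lower Bound on the Gradients

For a fixed $\delta>0$, define

$$\sigma(t):=\inf\big(\{1\}\cup\{\|w\|\mid w\in W(y),\ \|y-x^*\|\le\delta,\ t\le r(y)\le2t\}\big).$$

Decreasing $\delta$ can only increase $\sigma$. For each $t>0$ the pairs $(y,w)$ involved form a compact set. Under LSP it follows that $\sigma(t)>0$ when $\delta$ is small.

For subanalytic systems, positivity requires no assumption. The following lemma is a variant of the Łojasiewicz gradient inequality, proved by the usual curve argument. A closely related use of tameness for perturbed constraints is made in [6].

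**Lemma 4.2.** *Let $c$ be subanalytic near $x^*$ and let $\delta$ be small. There are $\kappa>0$ and $\gamma\in(0,1]$ such that $\sigma(t)\ge\kappa t^{1-\gamma}$ for all small $t>0$.*

*Proof.* By (D1), the set of pairs $(y,w)$ is either empty for all small $t$, in which case $\sigma=1$, or non-empty for all small $t$. In the second case, select definably a pair minimizing $\|w\|$, together with convex weights, so that

$$w(t)=\sum_{j\in J}\mu_j(t)\nabla c_j(y(t)),\qquad t/2\le c_j(y(t))\le2t\quad(j\in J).$$

The set $J$ can be taken constant for small $t$. By (D2), $\|y'(t)\|=O(t^{\gamma-1})$ for some $\gamma\in(0,1]$. Also by (D2), for $j\in J$ the derivative of $c_j(y(t))$ tends to a limit that is at least $1/2$. Hence $w(t)^Ty'(t)\ge1/4$ for small $t$, and the bound follows. ∎

## 5 The Amended Butterfly Relaxation

Let $\theta:\mathbb R\to(-\infty,1]$ be $C^1$, concave and non-decreasing, with $\theta(0)=0$. The choice $\theta\equiv0$ is allowed. For $t=(t_1,t_2)$ with positive entries, put

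$$E_i:=G_i-t_2,\qquad F_i:=H_i-t_2-t_2\,\theta(E_i/t_1).$$

The function $F_i$ is that of [8]. The relaxed problem is

$$\min f(x)\quad\text{s.t.}\quad g_i\le t_2,\quad\pm h_i\le t_2,\quad-H_i\le t_2,\quad\min\{E_i,F_i\}\le0\quad\text{for all }i.\tag{$B_t$}$$

Its feasible set $\mathcal X_t$ contains $\mathcal Z$. Since $F_i\ge H_i-2t_2$, every point of $\mathcal X_t$ satisfies

$$G_i\le t_2\quad\text{or}\quad H_i\le2t_2.\tag{5}$$

Consequently, limits of points of $\mathcal X_t$ as $t_2\to0$ belong to $\mathcal Z$.

**Definition 5.1.** A vector $\lambda=(\lambda^g,\lambda^+,\lambda^-,\lambda^H,\lambda^E,\lambda^F)\ge0$ is *admissible* at $x\in\mathcal X_t$ if $\lambda^g,\lambda^\pm,\lambda^H$ vanish on the inactive constraints among the first three groups of $(B_t)$, and

$$\lambda^E_i>0\Rightarrow E_i=0\le F_i,\qquad\lambda^F_i>0\Rightarrow F_i=0\le E_i,\qquad\lambda_i^E\lambda_i^F=0.$$

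The point $x$ is *$\zeta$-stationary* if $\|\nabla f(x)+\Gamma(x,\lambda)\|\le\zeta$ for some admissible $\lambda$, where

$$\Gamma(x,\lambda):=\sum_i\lambda_i^g\nabla g_i+\sum_i(\lambda_i^+-\lambda_i^-)\nabla h_i+\sum_i\big(\lambda_i^E\nabla E_i+\lambda_i^F\nabla F_i-\lambda_i^H\nabla H_i\big).$$

It is *stationary* if this holds with $\zeta=0$.

This is the disjunctive notion used for complementarity constraints in [15]. A smooth form of $(B_t)$ is obtained by replacing the minimum with the function of Kanzow and Schwartz [14], which equals $E_iF_i$ if $E_i+F_i\ge0$ and $-(E_i^2+F_i^2)/2$ otherwise. Where it vanishes, we have $E_i,F_i\ge0$ and $E_iF_i=0$, and its gradient is $F_i\nabla E_i+E_i\nabla F_i$. Thus every KKT point of the smooth form is stationary, and our convergence results apply to it.

From now on, $\sigma$ denotes the minimum over all branches of the functions of Section 4.3. We say that parameters $t_k=(t_{1,k},t_{2,k})$ obey the *parameter rule* at $x^*$ if $t_{2,k}\to0$ and, for some $\delta>0$ and all large $k$,

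$$\theta'(0)\,\frac{t_{2,k}}{t_{1,k}}\le\alpha_k\,\sigma(t_{2,k})\qquad\text{with }0\le\alpha_k\to0.\tag{P}$$

Inequality (P) holds in each of the following situations.

- The function $\theta$ vanishes identically.
- Every branch has an error bound of order one and $t_2=o(t_1)$, which is the rule of [8]. This follows from (3).
- The constraints are subanalytic near $x^*$ and $t_1=1/|\log t_2|$. This follows from Lemma 4.2.

The relaxation of [8] differs from $(B_t)$ in two respects. It imposes $G_iF_i\le0$ in place of the minimum, and it leaves $g$ and $h$ unrelaxed. The next examples show that each feature invalidates its convergence theorem. In both, $\theta(\xi)=\xi/(1+\xi)$ for $\xi\ge0$ and $\theta(\xi)=\xi$ for $\xi<0$.

**Example 1.** Let $(G_1,H_1)=(x_1,x_3)$, $(G_2,H_2)=(x_2,-x_3)$ and $f=-x_1-x_2-x_3+\frac12(x_1-x_2)^2$. The constraint functions are linear, so MPVC-CRSC holds at $0$. Take $t=(\tau,\tau^2)$ with $\tau$ small, and

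$$x=\big(\tau^2-\tfrac34\tau,\ \tau^2-\tfrac54\tau,\ \tfrac14\tau^2\big).$$

Then $F_1=F_2=0$, $G_1,G_2<0$ and $H_1,H_2>-t_2$. The gradients of $G_1F_1$ and $G_2F_2$ are positive multiples of $(\tau,0,-1)$ and $(0,\tau,1)$, and

$$-\nabla f(x)=\big(\tfrac1\tau-\tfrac12\big)(\tau,0,-1)+\big(\tfrac1\tau+\tfrac12\big)(0,\tau,1).$$

So $x$ is a KKT point of the relaxation of [8], and it tends to $0$ with $\tau$. But $-\nabla f(0)=(1,1,1)\notin\mathscr P_M$.

**Example 2.** Let $f=x_1$, $(G_1,H_1)=(x_1,x_2)$, $(G_2,H_2)=(1,x_2/2)$ and $g=x_2^5\sin(\pi/x_2)$, with $g=0$ at $x_2=0$. On both branches at $0$, the gradients in Definition 2.1(b) are multiples of $e_2$, and one of them never vanishes. Hence MPVC-CRSC holds.

Take $t_2=1/(3k)$, $t_1=\sqrt{t_2}$ and $x^k=(t_1+t_2,\,1/(2k))$. Then $g=F_1=0$ and $F_2<0$. The vector $-\nabla f=(-1,0)$ is a positive combination of $\nabla g=(0,-\pi/(2k)^3)$ and $\nabla F_1=(-t_2/(4t_1),1)$. If $g$ is not relaxed, $x^k$ is therefore stationary, both for the product and for the minimum. Its limit is not M-stationary, since $\mathscr P_M\subset\{v\mid v_1\ge0\}$.

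## 6 Convergence of the Amended Relaxation

We first attach a branch to each admissible multiplier.

**Lemma 6.1.** *Let $x^*\in\mathcal Z$. There is $C>0$ such that the following holds for all small $t_2$ and all $x\in\mathcal X_t$ near $x^*$. If $\lambda$ is admissible at $x$, there are a partition $(A,B)$ and $w\in K_{A,B}(x)$ with*

$$\|w\|\ge\sigma(t_2)\|\lambda\|_1,\qquad\|\Gamma(x,\lambda)-w\|\le C\,\theta'(0)\frac{t_2}{t_1}\|\lambda\|_1.\tag{6}$$

*If $\lambda\ne0$, then moreover $x\notin S_{A,B}$ and $w/\|\lambda\|_1\in W_{A,B}(x)$.*

*Proof.* Since $0\le\theta\le1$ on $\mathbb R_+$ and $\theta(0)=0$, admissibility gives

$$\lambda_i^E>0\Rightarrow G_i=t_2\le H_i,\qquad\lambda_i^F>0\Rightarrow G_i\ge t_2\ \text{ and }\ t_2\le H_i\le2t_2.$$

Let $A:=\{i\in\mathcal I^{00}\mid G_i(x)\le t_2\le H_i(x),\ \lambda_i^F=0\}$ and $B:=\mathcal I^{00}\setminus A$. For $x$ near $x^*$ and small $t_2$, these implications and (5) yield the following.

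- If $i\notin\mathcal I_g$, then $\lambda_i^g=0$.
- If $i\in\mathcal I^{-+}\cup\mathcal I^{-0}$, then $\lambda_i^E=\lambda_i^F=0$. If $i\in\mathcal I^{-+}$, then also $\lambda_i^H=0$.
- If $i\in\mathcal I^{0+}\cup A$, then $G_i\le t_2$ and $\lambda_i^F=\lambda_i^H=0$.
- If $i\in\mathcal I^{+0}\cup B$, then $H_i\le2t_2$ and $\lambda_i^E=0$. For $i\in B$, the failure of either statement would place $i$ in $A$.

Thus $r_{A,B}(x)\le2t_2$. Associate $\lambda_i^g,\lambda_i^\pm,\lambda_i^H,\lambda_i^E,\lambda_i^F$ with $g_i,\pm h_i,-H_i,G_i,H_i$, respectively. Each positive multiplier then corresponds to a component of $c_{A,B}$ whose value at $x$ is at least $t_2$. Let $w$ be the corresponding combination of the gradients of these components.

If $\lambda\ne0$, then $t_2\le r_{A,B}(x)\le2t_2$ and $w/\|\lambda\|_1\in W_{A,B}(x)$. This gives the first inequality in (6). Finally,

$$\Gamma(x,\lambda)-w=-\frac{t_2}{t_1}\sum_i\lambda_i^F\,\theta'(E_i/t_1)\nabla G_i(x),$$

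and $0\le\theta'(E_i/t_1)\le\theta'(0)$ whenever $\lambda_i^F>0$. This gives the second inequality. ∎

**Theorem 6.1.** *Let $x^k$ be $\zeta_k$-stationary for $(B_{t_k})$, with $\zeta_k\to0$, $t_{2,k}\to0$ and $x^k\to x^*$. Assume the parameter rule at $x^*$. Then there is a branch $(A,B)$ such that:*

*(a) $-\nabla f(x^*)\in\limsup_{x\to x^*}K_{A,B}(x)$;*

*(b) if this branch satisfies LSP, then $-\nabla f(x^*)\in N_{S_{A,B}}(x^*)$;*

*(c) if it satisfies LSP and is subanalytic near $x^*$, then $-\nabla f(x^*)\in\mathcal T_{S_{A,B}}(x^*)^\circ$.*

*In particular, if $g,h,G,H$ are subanalytic near $x^*$, and MPVC-LSP and MPVC-wGCQ hold at $x^*$, then $x^*$ is M-stationary.*

*Proof.* We have $x^*\in\mathcal Z$ by Section 5. Let $\lambda^k$ be the multiplier at $x^k$, and let $w^k$ be given by Lemma 6.1. From (6) and (P),

$$\|\nabla f(x^k)+w^k\|\le\zeta_k+C\alpha_k\,\sigma(t_{2,k})\|\lambda^k\|_1\le\zeta_k+C\alpha_k\|w^k\|.$$

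Since $\alpha_k\to0$, the sequence $w^k$ is bounded, and then $w^k\to-\nabla f(x^*)$. Pass to a subsequence on which the partition is constant. This proves (a).

If $\nabla f(x^*)=0$, then (b) and (c) are trivial. Otherwise $w^k\ne0$ for large $k$, so $w^k$ is a positive multiple of an element of $W_{A,B}(x^k)$. Theorem 4.1 gives (b), and Theorem 4.2 gives (c). Under GCQ, the cone in (c) equals $K_{A,B}(x^*)\subset\mathscr P_M$. ∎

Parts (b) and (c) do not assume that multipliers exist at $x^*$. For convex constraints, (c) is essentially Attouch's theorem on the convergence of normal cones [18, Theorem 12.35]. Part (a) is the familiar route to convergence under cone continuity [4, 17]. Different branches may use different parts of the theorem.

**Corollary 6.1.** *Under the hypotheses of Theorem 6.1, $x^*$ is M-stationary if each branch satisfies at least one of the following:*

*(i) $\limsup_{x\to x^*}K_{A,B}(x)\subset\mathscr P_M$;*

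*(ii) LSP and $N_{S_{A,B}}(x^*)\subset\mathscr P_M$;*

*(iii) LSP, GCQ and subanalyticity near $x^*$.*

*In particular, MPVC-CCP is sufficient.*

We also obtain the statement intended in [8], for $C^1$ data and under a weaker hypothesis.

**Corollary 6.2.** *Let $x^k\to x^*$ be $\zeta_k$-stationary for $(B_{t_k})$, with $\zeta_k\to0$, $t_{2,k}\to0$ and $t_{2,k}=o(t_{1,k})$. Suppose that every branch has an error bound of order one, as is the case under MPVC-CRSC. Then the multipliers are bounded and $x^*$ is M-stationary.*

*Proof.* By (3), $\sigma$ is bounded away from zero for small $\delta$, so (P) holds. In the proof of Theorem 6.1 we then have $\|\lambda^k\|_1\le\|w^k\|/\sigma(t_{2,k})$, which is bounded. Along a subsequence, the limit of $w^k$ therefore lies in some $K_{A,B}(x^*)$. ∎

The link between error bounds and bounded multipliers is the one found for augmented Lagrangians in [2].

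## 7 Existence of Multipliers for the Relaxed Sub-problems

**Theorem 7.1.** *Let $x^*\in\mathcal Z$, and let $t_k$ obey the parameter rule. Assume that MPVC-LSP holds or that the constraints are subanalytic near $x^*$. Then there is a neighborhood $U$ of $x^*$ such that, for large $k$, every local minimizer of $(B_{t_k})$ in $U$ is stationary. Moreover, if $x^*$ is a strict local minimizer of (MPVC), it is a limit of such points.*

*Proof.* By Section 4.3, we may take $\delta$ so small that $\sigma(t_{2,k})>0$ for large $k$. Let $x$ be a local minimizer of $(B_{t_k})$ near $x^*$. Replace each constraint $\min\{E_i,F_i\}\le0$ by one of the constraints $E_i\le0$, $F_i\le0$, choosing a function that attains the minimum at $x$.

Then $x$ is a local minimizer of a smooth program. The Fritz John conditions give $(\lambda_0,\lambda)\ne0$, with $\lambda_0\ge0$, $\lambda$ admissible and $\lambda_0\nabla f(x)+\Gamma(x,\lambda)=0$. If $\lambda_0=0$, then (6) and (P) give

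$$0<\sigma(t_{2,k})\|\lambda\|_1\le\|w\|\le C\alpha_k\,\sigma(t_{2,k})\|\lambda\|_1,$$

which is impossible for large $k$. So $x$ is stationary.

Now let $x^*$ be the unique minimizer of $f$ over the intersection of $\mathcal Z$ with a closed ball centered at $x^*$. Let $x^k$ minimize $f$ over the intersection of $\mathcal X_{t_k}$ with this ball. Every cluster point is feasible and has value at most $f(x^*)$, so $x^k\to x^*$. For large $k$, the point $x^k$ is thus a local minimizer of $(B_{t_k})$ in $U$. ∎

Theorem 7.1 of [8] assumes MPVC-LICQ, whereas no constraint qualification is needed here for subanalytic constraints. Our conclusion is, however, weaker than the KKT conditions of the smooth form at points where $E_i=F_i=0$ for some $i$.

**Corollary 7.1.** *Let the constraints be subanalytic near $x^*\in\mathcal Z$. Assume MPVC-LSP, $\mathcal I^{00}=\emptyset$ and the parameter rule. Then the following are equivalent:*

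*(i) for every $C^1$ objective for which stationary points of $(B_{t_k})$ converge to $x^*$, the point $x^*$ is M-stationary;*

*(ii) MPVC-wGCQ holds at $x^*$.*

*Proof.* Theorem 6.1 shows that (ii) implies (i). For the converse we follow the idea of Gould and Tolle [9]. There is a single branch, and it coincides with $\mathcal Z$ near $x^*$. Let $v\in\mathcal T_{\mathcal Z}(x^*)^\circ$. By [18, Theorem 6.11], there is a $C^1$ function $f$ with $-\nabla f(x^*)=v$ whose unique minimizer over $\mathcal Z$ is $x^*$. Theorem 7.1 and (i) give $v\in K(x^*)$. The inclusion $K(x^*)\subset\mathcal T_{\mathcal Z}(x^*)^\circ$ always holds. ∎

## 8 Examples

### 8.1 Beyond Cone Continuity and Error Bounds

**Example 3.** Fix integers $a\ge1$ and $b\ge2$, and put $\gamma:=b/(a+b)$. In $\mathbb R^4$, at $x^*=0$, consider

$$g=(-x_1,-x_2,-x_3),\qquad G=x_4,\qquad H=x_3+\varphi(x),\qquad\varphi(x):=x_2^a(x_2^b-x_1).$$

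The branch with $A=\{1\}$ is linear. The other branch is $S=\{x_1,x_2,x_3\ge0,\ H=0\}$.

*MPVC-wGCQ holds.* The linearized cone of $S$ is $\{d_1,d_2\ge0,\ d_3=0\}$. For $d$ in this cone with $d_1>0$, the arc $(\tau d_1,\tau d_2,-\varphi(\tau d),\tau d_4)$ lies in $S$ for small $\tau>0$ and is tangent to $d$. These directions are dense in the cone.

*MPVC-LSP holds.* Let $y\notin S$ be near $0$, and write $r=r(y)$, $\rho=\rho(y)$. Replace $y_1,y_2,y_3$ by their positive parts to obtain $\hat y$. Then $\|\hat y-y\|$ and $|H(\hat y)|$ are $O(r)$. Put $\Delta:=\max\{0,\hat y_2^b-\hat y_1\}$.

If $\Delta=0$, we reach $S$ by replacing $\hat y_3$ with $-\varphi(\hat y)$. If $\Delta>0$, then $H(\hat y)=\hat y_3+\hat y_2^a\Delta$, and we reach $S$ by replacing $(\hat y_1,\hat y_3)$ with $(\hat y_2^b,0)$. In both cases

$$\rho\le\Delta+O(r),\qquad\hat y_2^a\Delta=O(r),\qquad\Delta\le\hat y_2^b.\tag{7}$$

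Fix $\varepsilon>0$. To verify (2), it suffices to show that the Taylor remainder of $\varphi$ on the ball of center $y$ and radius $\rho/\varepsilon$ is $o(r)$.

If $\Delta\le r$, the remainder is $O(r^2)$. If $\Delta>r$, then $y_2>0$, $|y_1|\le y_2^b$ and $\rho=O(\Delta)=O(y_2^b)$. On the ball we then have $|x_1|,|x_2|\le2y_2$, so the second derivatives of $\varphi$ are $O(y_2^{a-1})$. By (7), the remainder is

$$O(y_2^{a-1}\Delta^2)=O(y_2^{b-1}r)=o(r).$$

Thus Theorem 6.1 applies. Moreover, (7) gives $\rho=O(r^\gamma)$. By (3), the rule (P) holds as soon as $t_2^\gamma=o(t_1)$.

*No error bound of order greater than $\gamma$ holds.* At $y=(0,s,0,s)$ with small $s>0$, the only violation is $\min\{G,H\}=H=s^{a+b}$. A point $z$ of $\mathcal Z$ or of $S$ within $s/2$ of $y$ has $H(z)=0$, and hence $z_1\ge z_2^b\ge(s/2)^b$. Both sets are therefore at distance at least $(s/2)^b$ from $y$. Note that $\gamma$ is arbitrarily small for large $a$.

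*MPVC-CCP fails.* We have $\mathscr P_M\subset\{v\mid v_2\le0,\ v_4\ge0\}$. At the point $(-s,s^2,0,0)$, the vector $(\nabla H+\nabla g_3)/(as^{2a-1})$ tends to $e_2$ as $s\downarrow0$.

*The multipliers may diverge, and the parameter rule is sharp.* Suppose that $\theta'(\xi)>0$ for some $\xi>0$. Let $t_1,t_2\to0$, and take

$$x=(0,\ x_2,\ -t_2,\ t_2+\xi t_1),\qquad x_2>0,\quad x_2^{a+b}=(2+\theta(\xi))\,t_2.$$

The active constraints of $(B_t)$ are $g_3\le t_2$ and $F\le0$. Giving both the multiplier $x_2^{-a}$ yields

$$\Gamma=\big(-1,\ (a+b)x_2^{b-1},\ 0,\ -\beta t_2^\gamma/t_1\big),\qquad\beta:=\theta'(\xi)\,(2+\theta(\xi))^{\gamma-1}>0.$$

Let $f_0:=x_1-\frac{a+b}{b}x_2^b$. If $t_2^\gamma=o(t_1)$, these points are $o(1)$-stationary for $f_0$, with diverging multipliers, and their limit is M-stationary. If $t_1=t_2^\gamma$, they are stationary for $f_0+\beta x_4$, and their limit is not M-stationary. So $o$ cannot be replaced by $O$ in the rule $t_2^\gamma=o(t_1)$.

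### 8.2 The Role of the Two Hypotheses

**Example 4 (separation cannot be dropped).** Take no vanishing constraint, $f=-x_2$, $g_1=x_1$ and $g_2=(x_1+x_2^2)(x_2^2-2x_1)$. The feasible set is $\{x_1\le-x_2^2\}$, and GCQ holds at $0$. At $x=(-s^2/4,s)$ with $s>0$, we have $g_2=9s^4/8$ and $\nabla g_2=(0,9s^3/2)$. This point is stationary for $t_2=9s^4/8$, but its limit $0$ is not a KKT point.

**Example 5 (the Guignard condition is needed branch by branch).** Let $f=-x_3$, $g=(x_1/2,\ x_3^2-x_2)$, $G=x_1$ and $H=x_2$. Both branches at $0$ are convex, so MPVC-LSP holds. The set $\mathcal Z=\{x_1\le0,\ x_2\ge x_3^2\}$ satisfies $\mathcal T_{\mathcal Z}(0)^\circ\subset\mathscr P_M$, but GCQ fails on the branch with $H=0$. Take

$$x_1=2t_2,\qquad x_2=t_2+t_2\theta(t_2/t_1),\qquad x_3=\sqrt{x_2+t_2}.$$

The constraints $g_1\le t_2$, $g_2\le t_2$ and $F\le0$ are active. With $\beta:=(t_2/t_1)\theta'(t_2/t_1)\ge0$,

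$$-\nabla f=\frac1{2x_3}\big(\nabla F+\nabla g_2+2\beta\nabla g_1\big).$$

These stationary points tend to $0$, which is not M-stationary because $\mathscr P_M\subset\{v\mid v_3=0\}$.

## 9 Conclusion

For the amended butterfly relaxation, local separation and the parameter rule give a geometric stationarity condition on a branch at every limit. For subanalytic constraints, the Guignard condition on the branches then gives M-stationarity. This covers problems outside the reach of cone continuity and of error bounds of any fixed order.

We have proved the necessity of MPVC-wGCQ only when there is no biactive index, and we do not claim that local separation is necessary. It remains to treat sub-problems in which feasibility and complementarity also hold only approximately.
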